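# The worst case of post-selection inference: A short proof by planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berk, Brown, Buja, Zhang and Zhao (2013) showed that the worst-case critical value for about $a^d$ standardized Gaussian contrasts in dimension $d$ is asymptotic to $\sqrt{d(1-a^{-2})}$. Valid inference after variable selection therefore costs asymptotically at most $\sqrt3/2$ of Scheffé's constant. We prove both halves of this theorem without estimating a spherical cap. The problem is moved from lines to planes, where the only probability needed is exactly $s^{d-2}$ and takes one line to compute. The same argument gives two-sided bounds in finite dimensions, also when the error variance is estimated. We also give a short proof of the companion result that certain designs require the fraction $0.6363\ldots$ of Scheffé's constant.

## 1. Introduction: The problem with spherical caps.

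A confidence interval for a regression coefficient can lose its coverage when the data have been used to choose the model. The "PoSI" method of Berk et al. (2013) restores coverage by using one critical value for all coefficients in all candidate models. Validity, their Theorem 4.1, is immediate from the definition of that value. The mathematical difficulty lies in determining how large the value can be. The general answer is their Theorem 6.3, which gives the exact asymptotic worst case among all families of contrasts of a given exponential size. We take this to be the main theorem, and we prove it in full.

The customary proof surrounds each contrast with a spherical cap. A union bound shows that too few caps miss most of the sphere, and a random choice shows that enough caps cover most of it. These steps are short. The labor goes into the measure of a cap, an incomplete Beta integral that has to be estimated from both sides, along with its normalizing ratio of Gamma functions.

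This labor can be avoided by changing the objects that are counted. Every line through the origin lies in a plane, and every plane is well approximated by $d$ of its lines. A factor of $d$ is immaterial in an exponentially large family, so the theorem may as well be proved for planes. For planes, an exact formula replaces all of the estimates.

Cap estimates combined with random choice go back to Shannon (1959) and Wyner (1967), whose method Berk et al. adapted. Zhang (2017) extended the theorem to other growth rates and obtained limit laws. Bachoc, Leeb and Pötscher (2019) developed related bounds for prediction. Both papers work with the Beta law of a cap. Caps can also be bounded by comparing volumes; see Ball (1997) and Tkocz (2012). The formula for planes is classical: it is the tail of the $F$-distribution with two numerator degrees of freedom, and it underlies Fisher's (1929) test for periodicity. Its version for complex lines is used in the beamforming literature, with a union bound by Mukkavilli et al. (2003) and with random codebooks by Au-Yeung and Love (2007); see also Jindal (2006), Section III-C. That work is the closest precedent for our argument. What we add is the transfer, in both directions, between the exact calculation and the real problem.

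Section 2 sets up the problem and proves two elementary lemmas. Section 3 states the main theorem, some by-products and the companion result. Section 4 compares the argument with earlier ones. The remaining proofs are in the Appendix. None of the proofs relies on a result of the papers cited above.

## 2. The PoSI problem and its reduction to planes.

### 2.1. PoSI constants and their coverage guarantee.

Let $Y\sim\mathcal N(\mu,\sigma^2I_n)$, and let $X$ be a fixed $n\times p$ matrix of rank $d$. For a full-rank submodel $M$ and $j\in M$, let $X_{j\cdot M}$ be the residual of column $j$ after regression on the other columns in $M$. The least squares coefficient is $\hat\beta_{j\cdot M}=X_{j\cdot M}^TY/\|X_{j\cdot M}\|^2$, and its target $\beta_{j\cdot M}$ is its mean. In an orthonormal basis of the column space of $X$,

$$
\frac{\hat\beta_{j\cdot M}-\beta_{j\cdot M}}{\sigma/\|X_{j\cdot M}\|}=\ell_{j\cdot M}^TZ,
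\qquad \ell_{j\cdot M}=\frac{X_{j\cdot M}}{\|X_{j\cdot M}\|},
\qquad Z\sim\mathcal N(0,I_d).
$$

Fix $\alpha\in(0,1)$. For a finite nonempty set $\mathcal L$ of unit vectors in $\mathbb R^d$, define

$$
K(\mathcal L,\alpha)=\min\Big\{K:\ \mathbf P\Big[\max_{\ell\in\mathcal L}|\ell^TZ|>K\Big]\le\alpha\Big\}.
$$

The PoSI constant $K(X,\alpha)$ results when $\mathcal L$ consists of all the $\ell_{j\cdot M}$. However a model $\hat M$ is selected, the maximum over $j\in\hat M$ cannot exceed the maximum over $\mathcal L$. Hence the intervals

$$
\hat\beta_{j\cdot\hat M}\pm K(X,\alpha)\,\sigma/\|X_{j\cdot\hat M}\|,\qquad j\in\hat M,
$$

jointly cover their targets with probability at least $1-\alpha$. This is the entire validity argument of Berk et al. It applies equally to a restricted list of models and to $t$-statistics. As in their asymptotic results, we take $\sigma$ to be known unless stated otherwise.

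The Scheffé constant $K_{\rm Sch}(\alpha)$ is defined by $\mathbf P[\|Z\|>K_{\rm Sch}(\alpha)]=\alpha$. The law of large numbers gives $\|Z\|^2/d\to1$ in probability, so

$$
K_{\rm Sch}(\alpha)/\sqrt d\to1\qquad\text{for each fixed }\alpha\in(0,1). \tag{2.1}
$$

### 2.2. An exact law for planes.

Let $d\ge3$. A *plane* is a two-dimensional linear subspace $\Pi\subset\mathbb R^d$, and $z_\Pi$ denotes the orthogonal projection of $z$ onto it. For $0<s\le1$, call $z$ *$s$-close* to $\Pi$ if

$$
\|z_\Pi\|\ge\sqrt{1-s^2}\,\|z\|.
$$

This property depends only on the direction of $z$.

**Lemma 2.1** ("Plane law"). *For every plane $\Pi$,*

$$
\mathbf P[Z\text{ is }s\text{-close to }\Pi]=s^{d-2}.
$$

*Proof.* The variables $A=\|Z_\Pi\|^2\sim\chi^2_2$ and $B=\|Z-Z_\Pi\|^2\sim\chi^2_{d-2}$ are independent, and $\mathbf P[A\ge x]=e^{-x/2}$ for $x\ge0$. With $\lambda=s^{-2}-1$, the probability in question is

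$$
\mathbf P[A\ge\lambda B]=\mathbf E\,e^{-\lambda B/2}=(1+\lambda)^{-(d-2)/2}=s^{d-2}.\qquad\square
$$

### 2.3. From lines to planes and back.

**Lemma 2.2** ("Transfer"). *Let $\Pi$ be a plane.*

1. *Every unit vector $\ell\in\Pi$ satisfies $|\ell^Tz|\le\|z_\Pi\|$ for all $z$.*
2. *There are unit vectors $\ell_1,\ldots,\ell_d\in\Pi$ with $\max_k|\ell_k^Tz|\ge\cos\big(\frac{\pi}{2d}\big)\|z_\Pi\|$ for all $z$.*

*Proof.* For $\ell\in\Pi$ we have $\ell^Tz=\ell^Tz_\Pi$, which gives (1). For (2), place $\ell_k$ at angle $k\pi/d$ in $\Pi$. Every direction in $\Pi$ is then within $\pi/(2d)$ of some $\pm\ell_k$. $\square$

## 3. Worst-case bounds and asymptotic results.

### 3.1. The sharp fraction of the Scheffé constant.

The two lemmas bound the worst case from both sides in a fixed dimension.

**Proposition 3.1.** *Let $d\ge3$ and $0<\delta<\min(\alpha,1-\alpha)$. Suppose that $m=\lfloor N/d\rfloor\ge1/\delta$, and put*

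$$
s_0=\Big(\frac{\delta}{N}\Big)^{1/(d-2)},\qquad s_1=\Big(\frac1{\delta m}\Big)^{1/(d-2)}.
$$

*Then*

$$
\cos\Big(\frac{\pi}{2d}\Big)\sqrt{1-s_1^2}\;K_{\rm Sch}(\alpha+\delta)
\;\le\;\sup_{|\mathcal L|\le N}K(\mathcal L,\alpha)
\;\le\;\sqrt{1-s_0^2}\;K_{\rm Sch}(\alpha-\delta). \tag{3.1}
$$

The proof is in Appendix A.1. The main theorem is the limit of (3.1).

**Theorem 3.1** [Berk et al. (2013), Theorem 6.3]. *If $a_d^{1/d}\to a>1$, then for every $\alpha\in(0,1)$,*

$$
\lim_{d\to\infty}\ \sup_{|\mathcal L|\le a_d}\frac{K(\mathcal L,\alpha)}{\sqrt d}=\Big(1-\frac1{a^2}\Big)^{1/2}.
$$

*Proof.* Fix $\delta$ and take $N=a_d$, so that Proposition 3.1 applies for all large $d$. Both $s_0$ and $s_1$ tend to $1/a$, and the cosine tends to $1$. Divide (3.1) by $\sqrt d$ and use (2.1). $\square$

A design with $d=p$ has at most $p2^{p-1}$ vectors $\ell_{j\cdot M}$, which corresponds to $a=2$.

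**Corollary 3.1** [Berk et al. (2013), Corollary 6.1]. *Over designs of full column rank $p$,*

$$
\limsup_{p\to\infty}\ \sup_X\frac{K(X,\alpha)}{\sqrt p}\le\frac{\sqrt3}{2}.
$$

### 3.2. By-products of the argument.

The following observations are not needed for the theorem.

(1) *Estimated variance.* Closeness to a plane is unaffected by rescaling. The proof of Proposition 3.1 therefore applies unchanged to $Z/\hat\sigma$, where $\hat\sigma^2\sim\chi^2_r/r$ is independent of $Z$. Thus (3.1) holds for $t$-statistics with any number $r$ of degrees of freedom, with $K_{\rm Sch}(\alpha)=\sqrt{dF_{d,r,1-\alpha}}$.

(2) *The next term.* Under the assumptions of Theorem 3.1, with $a$ finite and $\Phi$ the standard normal distribution function,

$$
\sup_{|\mathcal L|\le a_d}K(\mathcal L,\alpha)
=\sqrt{1-a_d^{-2/d}}\,\Big(\sqrt d+\frac{\Phi^{-1}(1-\alpha)}{\sqrt2}\Big)+o(1).
$$

Indeed, for fixed $\delta$ the multipliers of both Scheffé constants in (3.1) equal $(1-a_d^{-2/d})^{1/2}+O(d^{-1}\log d)$. By the central limit theorem, $K_{\rm Sch}(\alpha')=\sqrt d+\Phi^{-1}(1-\alpha')/\sqrt2+o(1)$ for fixed $\alpha'$. Let $d\to\infty$ and then $\delta\downarrow0$. Zhang (2017), Theorem III.3, gives related limit laws for random sets.

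(3) *Independent uniform contrasts.* The original proof also shows that $\lfloor a_d\rfloor$ independent uniform unit vectors attain the limit in probability. To recover this, give each vector $\ell$ its own uniformly random plane $\Pi\ni\ell$. In Lemma 2.1 the direction of $Z_\Pi$ is uniform and independent of $(A,B)$. By rotation invariance, a fixed $z\ne0$ is therefore $s$-close to $\Pi$, with $z_\Pi$ within angle $\pi/(2d)$ of $\pm\ell$, with probability exactly $s^{d-2}/d$. For fixed $s\in(1/a,1)$ we have $a_ds^{d-2}/d\to\infty$. So with probability tending to one, some vector satisfies $|\ell^TZ|\ge\cos(\frac{\pi}{2d})\sqrt{1-s^2}\,\|Z\|$.

### 3.3. Example: Designs that reach the Scheffé rate.

Berk et al. complement Corollary 3.1 with the $p\times p$ designs

$$
X(c)=\big(e_1,\ldots,e_{p-1},(c,\ldots,c,\eta)^T\big),\qquad \eta=\sqrt{1-(p-1)c^2}>0.
$$

Let $K_{p\cdot}(X(c),\alpha)$ be $K(\mathcal L,\alpha)$ for $\mathcal L=\{\ell_{p\cdot M}:M\ni p\}$. This constant protects only the last coefficient, so it is at most $K(X(c),\alpha)$. Write $\phi=\Phi'$.

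**Theorem 3.2** [Berk et al. (2013), Theorem 6.2]. *For every $\alpha\in(0,1)$,*

$$
\lim_{p\to\infty}\ \sup_{c^2<1/(p-1)}\frac{K_{p\cdot}(X(c),\alpha)}{\sqrt p}
=\kappa,\qquad \kappa=\sup_{x\in\mathbb R}\frac{\phi(x)}{\sqrt{1-\Phi(x)}}=0.6363\ldots.
$$

The proof is in Appendix A.2. Like the original, it reduces the problem to the largest standardized subset sum. An exchange of two suprema then replaces the order statistics, the Bahadur approximation and the Riemann sums. The device of optimizing jointly over a group and its level is borrowed from least squares grouping and quantization; compare Cox (1957) and Lloyd (1982).

## 4. Summary and discussion.

The original proof of Theorem 3.1 uses the density of a coordinate on the sphere, two inequalities for ratios of Gamma functions and two bounds on an incomplete Beta integral. One can shorten it by Laplace's method or by comparing volumes, but a cap must then still be bounded from above and below. Here those steps give way to one identity, Lemma 2.1, and to $d$ equally spaced lines in a plane. The union bound and the random choice are retained from Shannon and Wyner. The passage from random families to the quantiles of a fixed family, left implicit in the original, is written out in Appendix A.1.

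The argument leaves two questions untouched:

- The families that attain the bound are found by averaging. An equally short explicit construction would be of interest.
- These families need not arise from a design matrix. The proof therefore does not locate the worst case over designs within the range from $0.6363\ldots$ to $\sqrt3/2$.

## Appendix: Proofs

### A.1. Proof of Proposition 3.1.

*Upper bound.* Let $|\mathcal L|\le N$, and choose a plane through each $\ell\in\mathcal L$. By Lemma 2.1, the probability that $Z$ is $s_0$-close to at least one of these planes is at most $Ns_0^{d-2}=\delta$. If it is close to none, Lemma 2.2(1) gives

$$
\max_{\ell\in\mathcal L}|\ell^TZ|\le\sqrt{1-s_0^2}\,\|Z\|.
$$

Also, $\|Z\|$ exceeds $K_{\rm Sch}(\alpha-\delta)$ with probability $\alpha-\delta$. So the maximum exceeds the right side of (3.1) with probability at most $\alpha$, as required.

*Lower bound.* Apply $m$ independent uniformly random rotations to a fixed plane. Relative to each rotated plane, a fixed $z\ne0$ has a uniform direction, as $Z$ does in Lemma 2.1. Hence $z$ is $s_1$-close to none of the $m$ planes with probability

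$$
(1-s_1^{d-2})^m\le e^{-1/\delta}<\delta.
$$

Integrate over $z$ against the law of $Z$. By Fubini's theorem there are $m$ *fixed* planes such that $Z$ is $s_1$-close to at least one of them with probability greater than $1-\delta$.

Let $\mathcal L$ consist of the $d$ vectors of Lemma 2.2(2) from each of these planes. Then $|\mathcal L|\le md\le N$, and with probability greater than $1-\delta$,

$$
\max_{\ell\in\mathcal L}|\ell^TZ|\ge\cos\Big(\frac{\pi}{2d}\Big)\sqrt{1-s_1^2}\,\|Z\|.
$$

Also, $\|Z\|$ exceeds $K_{\rm Sch}(\alpha+\delta)$ with probability $\alpha+\delta$. So the maximum is at least the left side of (3.1) with probability greater than $\alpha$. Therefore $K(\mathcal L,\alpha)$ is at least that large. $\square$

### A.2. Proof of Theorem 3.2.

Put $q=p-1$. If $M\ni p$ omits the set $S\subset\{1,\ldots,q\}$, then $X_{p\cdot M}=c\sum_{j\in S}e_j+\eta e_p$, so

$$
\ell_{p\cdot M}^TZ=\frac{c\sum_{j\in S}Z_j+\eta Z_p}{\sqrt{c^2|S|+\eta^2}}.
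$$

Let $T=\max_{S\ne\varnothing}|\sum_{j\in S}Z_j|/\sqrt{|S|}$. For every admissible $c$,

$$
\max_{M\ni p}|\ell_{p\cdot M}^TZ|\le T+|Z_p|.
$$

For $c^2=1/(q+1/p)$ we have $\eta^2=c^2/p$, and hence

$$
\max_{M\ni p}|\ell_{p\cdot M}^TZ|\ge\frac{T}{\sqrt{1+1/p}}-|Z_p|.
$$

Quantiles respect these inequalities, so it suffices to show that $T^2/q\to\kappa^2$ in probability. Define $T_+$ like $T$, with the positive part in place of the absolute value. Since $T(Z)=\max\{T_+(Z),T_+(-Z)\}$, it suffices to treat $T_+$.

For $v>0$ we have $u_+^2/v=\max_{x\ge0}4x(u-xv)$. For a square-integrable variable $W$, with $S$ ranging over events, this gives

$$
\sup_{\mathbf P[S]>0}\frac{(\mathbf E[W\mathbf 1_S])_+^2}{\mathbf P[S]}
=\sup_{x\ge0}\,\sup_S\,4x\,\mathbf E[(W-x)\mathbf 1_S]
=\sup_{x\ge0}\,4x\int_x^\infty\mathbf P[W>y]\,dy. \tag{A.1}
$$

The last step holds because $S=\{W>x\}$ is optimal for each $x$. In particular, events of this form suffice on the left. For standard normal $W$ we have $\mathbf E[W\mathbf 1_{\{W>x\}}]=\phi(x)$, so the value of (A.1) is $\kappa^2$.

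Now hold $Z$ fixed and take $W=Z_J$, with $J$ uniform on the sample space $\{1,\ldots,q\}$. The value of (A.1) is then $T_+^2/q$. Let $F_q$ be the empirical distribution function of $Z_1,\ldots,Z_q$. Comparing the right sides of (A.1) in the two cases, and using $x\le y$ under the integral, we obtain

$$
\Big|\frac{T_+^2}{q}-\kappa^2\Big|\le4\int_0^\infty y\,|F_q(y)-\Phi(y)|\,dy.
$$

Since $F_q(y)$ has mean $\Phi(y)$ and variance at most $(1-\Phi(y))/q$,

$$
\mathbf E\Big|\frac{T_+^2}{q}-\kappa^2\Big|\le\frac4{\sqrt q}\int_0^\infty y\sqrt{1-\Phi(y)}\,dy\longrightarrow0.\qquad\square
$$
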